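# Answerability on Path and Tree Views with Binding Patterns and Acyclic Hidden Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Web services can be modeled as views with binding patterns. A query is *answerable* if the results of calls to these views always determine its answers. A query can be answerable without having an equivalent execution plan, and answerability is undecidable in general. We consider binary relations, tree-shaped views, and tree-shaped constraints such as unary inclusion dependencies. We show that answerability is decidable for all conjunctive queries when the joins on hidden variables of the views form an acyclic graph. The problem is then TOWER-complete, and it is hard already for path views under unary inclusion dependencies. For tree-shaped views and constraints, allowing any one cycle of hidden joins makes it undecidable.

## 1 Introduction

This paper is about databases that can be reached only through functions, that is, views with binding patterns [14]. Romero, Preda, Amarilli and Suchanek [15] decide in polynomial time whether an atomic query has an equivalent plan over path functions under unary inclusion dependencies. Their plans are sequences of calls with filters.

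A user can do more with the results of calls than such a plan does. Consider a music service with three functions, whose inputs are underlined:

$$\begin{aligned}
\mathit{getAlbums}(\underline m,a)&\leftarrow \mathit{sang}(m,s),\ \mathit{onAlbum}(s,a)\\
\mathit{getSongs}(\underline a,s)&\leftarrow \mathit{onAlbum}^-(a,s)\\
\mathit{getPublishers}(\underline s,p)&\leftarrow \mathit{onAlbum}(s,a),\ \mathit{releasedBy}(a,p)
\end{aligned}$$

Suppose that we want the publishers of the albums on which Elvis sings. Chaining the three calls gives wrong answers, because an album may contain a song by someone else that also appears elsewhere. Yet the query can be answered. For each album of Elvis, we keep the publishers that are returned for *all* of its songs. The publishers of that album pass this test. Every publisher that passes is correct, because one of the songs is by Elvis.

The user therefore wants to know whether *any* procedure can answer the query. So does a provider who wants to prevent this. We call this property *answerability*. It generalizes query determinacy, which is undecidable [7, 8].

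We locate the difficulty in the *hidden joins*, which are the joins on variables that a function does not return. In the example they form the chain $\mathit{sang}\to\mathit{onAlbum}\to\mathit{releasedBy}$. For tree-shaped functions and constraints on binary relations, we prove three results.

1. If the hidden joins are acyclic, answerability is decidable for every conjunctive query, and it is the same on finite and on arbitrary databases. Functions may have self-joins and may be called recursively. The query and the constraints may be cyclic.
2. This problem is TOWER-complete. Hardness holds for the path functions and dependencies of [15], once the atomic query is replaced by a path query.
3. No cycle of hidden joins can be allowed without losing decidability.

Section 2 discusses related work and Section 3 gives definitions. We state the results in Section 4 and describe the algorithm in Section 5. The proofs are in the appendix.

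## 2 Related Work

**Equivalent Rewritings.** Rewritings with binding patterns and constraints are studied in [6, 15], and weaker guarantees without constraints in [16]. Benedikt et al. [3] classify the decidability of monotone rewritability under rules. Our problem puts no restriction on the plan.

**Access Determinacy.** On arbitrary instances, answerability is the *access determinacy* of [4]. A Boolean query is access-determined if and only if it has a non-recursive relational algebra plan [2, 4]. Proof search finds such a plan when one exists, but need not terminate otherwise. For our class we obtain termination. It also follows that recursion never helps to answer a Boolean query of this class on finite instances.

**Determinacy.** Without binding patterns or constraints, determinacy is decidable for monadic views [11] and for packed views [10]. The closest results are those of Afrati [1] and Pasailă [13], for directed path views that return only their endpoints. Our opening example follows the pattern of [1, 11]. Theorem 4.3 contains the decidability part of Afrati's theorem. It is incomparable with Pasailă's, which allows more queries for these particular views.

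**Techniques.** We use the green and red colouring of Gogacz and Marcinkowski [7]. Our undecidability proof also borrows their idea of storing information in values that survive a change of colour. The upper bound adapts modal filtration [5] and uses finite covers of large girth, as in [12]. The lower bound uses nested counters in the tradition of [9, 18].

## 3 Preliminaries

**Global Schema.** All relations are binary. A *letter* is a relation $r$ or its inverse $r^-$, where $r(a,b)$ and $r^-(b,a)$ are the same fact. An *edge* is a fact read in one of its two directions. An *instance* is a possibly infinite set of facts. We view it as an undirected multigraph, so a loop, or two facts on the same pair of values, form a cycle.

**Dependencies.** A *concept* is built by the grammar $C::=\top\mid C\wedge C\mid\langle r\rangle C$, where $r$ is a letter. The concept $\langle r\rangle C$ holds at a value that has an $r$-edge to a value satisfying $C$. Thus a concept is a rooted tree of atoms, and its *size* is the number of these atoms. A *tree dependency* $C\sqsubseteq C'$, with $C$ of size at least 1, requires $C'$ wherever $C$ holds. The unary inclusion dependency (UID) $r\leadsto s$ is $\langle r\rangle\top\sqsubseteq\langle s\rangle\top$.

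**Queries.** A query $q$ is any conjunctive query, possibly with constants.

**Functions.** A *tree function* has a body without constants whose atoms form a tree. At least one variable is *visible*, and the others are *hidden*. Any number of the visible variables, possibly none, are *inputs*. A call supplies values for the inputs and returns all matches with these values, projected to the visible variables. A *path function* [15] has a path as its body and one end of the path as its only input.

**Answerability.** Fix $q$, a finite set $\mathcal F$ of tree functions, and a finite set $\Sigma$ of tree dependencies. The *accessible* values of an instance $I$ form the least set that contains the constants of $q$ and everything returned by calls on accessible values. Instances $I,J$ are *indistinguishable* if every call on accessible values of $I$ has the same result in $I$ and $J$. They then have the same accessible values, so this relation is symmetric.

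The query is *answerable* if $q(I)=q(J)$ for all indistinguishable finite $I,J$ satisfying $\Sigma$. It is *answerable on all instances* if this also holds for infinite ones. If no function has inputs and $\Sigma=\emptyset$, these are finite and unrestricted determinacy.

## 4 Problem Statement and Main Results

Our problem is to decide, given $(q,\mathcal F,\Sigma)$, whether $q$ is answerable. We first define our restriction and then state the results.

### 4.1 Hidden joins

A *join* is a pair $(r,s)$ of letters, and its inverse is $(s^-,r^-)$. The *trunk* of a function is the least subtree of its body that contains all visible variables.

**Definition 4.1 (Hidden join).** A join $(r,s)$ is *hidden* if some trunk contains distinct atoms $r(x,y)$ and $s(y,z)$ with $y$ hidden. The hidden joins form a directed graph on the letters, the *join graph*. We call $\mathcal F$ *acyclic* if this graph has no directed cycle. A word is *straight* if any two consecutive letters form a hidden join.

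**Definition 4.2 (Depth).** The triple $(q,\mathcal F,\Sigma)$ has *depth at most $d$* if some instance satisfies $\Sigma$, contains a match of $q$, and has no walk that spells a straight word longer than $d$.

If $\mathcal F$ is acyclic, the depth is at most the number of letters, whatever $q$ and $\Sigma$ are. The three real functions displayed in [15, Table 2] give depth at most 2.

The depth can also be finite when $\mathcal F$ is cyclic. Suppose that $\Sigma=\emptyset$, all trunks are directed paths, and $q$ has no directed cycle. Then the depth is at most the size of $q$. This covers the setting of [1].

### 4.2 Result statements

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

**Theorem 4.3.** *Let $(q,\mathcal F,\Sigma)$ have size $n$ and depth at most $d$. Then $q$ is answerable if and only if it is answerable on all instances. If it is not answerable, there is a counterexample with at most $\exp_{d+O(1)}(n)$ values. Hence, given $d$, answerability is decidable in time $\exp_{d+O(1)}(n)$.*

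The tower of exponentials is unavoidable. The class TOWER consists of the problems decidable in time bounded by a tower of elementary height. Hardness is under elementary reductions [17].

**Theorem 4.4.** *Answerability for acyclic $\mathcal F$ is TOWER-complete. It is TOWER-hard even if $\mathcal F$ consists of path functions, $\Sigma$ consists of UIDs, and $q$ is a directed path from a constant to its only output variable.*

Finally, acyclicity cannot be relaxed by permitting selected cycles.

**Theorem 4.5.** *Let $Z$ be a finite set of joins closed under inversion. Consider the triples $(q,\mathcal F,\Sigma)$ in which every hidden join that lies on a cycle of the join graph belongs to $Z$. Answerability is decidable for these triples if and only if $Z$ contains no cycle. The same holds for answerability on all instances.*

The negative half uses tree functions without inputs, and tree dependencies. We do not claim it for path functions and UIDs.

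## 5 Algorithm

We describe pairs of indistinguishable instances by rules. Their chase need not terminate, even when $\Sigma=\emptyset$, since a value invented for a hidden variable of one function may be returned by another. We show that a bounded amount of information about each value suffices to build a finite model of the rules.

### 5.1 Defining the rules of indistinguishable pairs

We merge two instances into one structure, with *green* facts from the first and *red* facts from the second. The colour opposite to $c$ is $\bar c$. Elements may carry unary *labels*, which we allow as concepts.

Let $D$ be the set of atoms of $q$, with variables read as values. We use a label $\mathit{Acc}$, and a *marker* label $N_v$ for each value $v$ of $D$.

For a variable $x$ of a function $f$, let $f_x^c$ be the concept given by the body of $f$, rooted at $x$, in colour $c$, with $\mathit{Acc}$ on the inputs. Cutting the trunk at its visible variables gives the *blocks* of $f$. These are trees with visible leaves and hidden inner variables. For both colours $c$, the theory $\Gamma$ contains:

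- **(R1)** The dependencies of $\Sigma$ in colour $c$.
- **(R2)** $f_x^c\sqsubseteq \mathit{Acc}\wedge f_x^{\bar c}$, for every visible variable $x$ of a function $f$.
- **(R3)** The following rule for every block $P$ of $f$. Suppose that $h$ matches $P$ in colour $c$ and each $h(x)$ satisfies $f_x^c$. Then some $h'$ matches $P$ in colour $\bar c$, agrees with $h$ on the leaves, and has each $h'(x)$ satisfying $f_x^{\bar c}$.

We give a new label to every subconcept in these rules. We also give one, up to equivalence, to every red concept of size at most $n$ whose labels are markers. We add to $\Gamma$ the equivalences that define these labels, one constructor at a time. The concepts in (R3) can then be read as labels, and all other rules take the forms

$$A_1\wedge\dots\wedge A_k\sqsubseteq B,\qquad \langle e\rangle A\sqsubseteq B,\qquad A\sqsubseteq\langle e\rangle B,\tag{1}$$

where $k\ge0$ and $e$ is a coloured letter.

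### 5.2 Defining the structure of types

A *scenario* is a model of $\Gamma$ with a homomorphism $\iota$ from $D$ to its green part, such that $\iota(v)$ has the label $N_v$, and has the label $\mathit{Acc}$ if $v$ is a constant. We write $C\models C'$ if $C\sqsubseteq C'$ holds in all scenarios. A concept is *necessary* if it holds somewhere in every scenario.

A concept is *straight* if each of its branches spells a straight word, ignoring colours. A concept $C$ is *$e$-straight* if $\langle e\rangle C$ is straight. Every label is $e$-straight for every $e$.

**Definition 5.1 (Type).** A *type* is a necessary straight concept, up to logical equivalence.

Take the instance of Definition 4.2 in both colours, with $\mathit{Acc}$ and all markers everywhere. This gives a scenario. Hence types have height at most $d$, and there are finitely many of them. For a type $t$, let $t|e$ be the conjunction of all $e$-straight concepts $C$ with $t\models C$.

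**Definition 5.2 (Structure of types).** The elements of $M_0$ are the types. A type $t$ has the label $A$ if $t\models A$. There is an edge $e(t,t')$ if

$$t\models\langle e\rangle(t'|e)\qquad\text{and}\qquad t'\models\langle e^-\rangle(t|e^-).$$

The main step is that $M_0$ satisfies $\Gamma$ (Lemma A.2). However, $M_0$ may contain accidental red matches of a cyclic query. We remove them by combining $M_0$ with a structure whose only short cycles are those of $D$. The result is a finite model $M$ whose two colours form a counterexample whenever any counterexample exists.

### 5.3 Defining the algorithm

We need not compute $M$, because a bound on its size is enough.

**Input:** $(q,\mathcal F,\Sigma)$ and a bound $d$ on its depth.
**Output:** whether $q$ is answerable.

1. Compute the bound on the size of $M$ from Appendix A.4.
2. Enumerate, up to renaming of values, the pairs of instances within this bound.
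3. Answer *no* if some pair satisfies $\Sigma$, is indistinguishable, and disagrees on $q$. Otherwise answer *yes*.

## 6 Conclusion

For tree functions and tree dependencies, acyclic hidden joins make it possible to decide whether any procedure can answer a conjunctive query, and no cycle can be added. The problem is non-elementary even for path functions and UIDs, so our algorithm is not meant for implementation. Two questions remain: the exact complexity at small depth, and which cycles can be tolerated for path functions and UIDs alone.

## A Proof of the Upper Bound (Theorem 4.3)

### A.1 The rules and the types

**Lemma A.1.** *If a model of $\Gamma$ has $\mathit{Acc}$ on the constants of $q$, its two colours are indistinguishable and satisfy $\Sigma$. Conversely, every such pair gives a model of $\Gamma$, with $\mathit{Acc}$ on the accessible values and the markers placed arbitrarily.*

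*Proof.* In a model, take a match of $f$ in colour $c$ with its inputs in $\mathit{Acc}$. By (R2), all its visible values are in $\mathit{Acc}$. Rule (R3) copies each block to colour $\bar c$, and the copies glue to a match of the trunk. The image of each trunk variable $x$ satisfies $f_x^{\bar c}$, so this match extends to the whole body. Thus calls on $\mathit{Acc}$ agree in both colours and return only values in $\mathit{Acc}$.

Conversely, since the body is a tree, a premise of (R2) or (R3) extends to a match of $f$ with accessible inputs. The other instance returns the same tuple, which gives the conclusion. ∎

For a value $v$ of $D$, let $t_v$ be the conjunction of the straight concepts that hold at $\iota(v)$ in every scenario. This is a type.

**Lemma A.2.** *$M_0$, with the map $v\mapsto t_v$, is a scenario.*

*Proof.* Let $e(v,v')$ be an edge of $D$, coloured green. The straight concept $\langle e\rangle(t_{v'}|e)$ holds at $\iota(v)$ in every scenario, so $t_v$ entails it. By symmetry, $e(t_v,t_{v'})$ is an edge of $M_0$. The type $t_v$ also has the required labels.

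The first two forms of (1) hold by the definition of $M_0$. For the third, let $t\models A$ and put $t'=B\wedge\langle e^-\rangle(t|e^-)$. This concept is straight, and $t\models\langle e\rangle t'$. So $t'$ is a type with label $B$, and $e(t,t')$ holds.

For (R3), let $h$ be a match of $P$ in $M_0$ satisfying the premise. For a leaf $x$ entered by the letter $e$, put $\beta_x=h(x)|e$. This does not depend on the colour of $e$. For every variable $x$ of $P$, define two concepts:

- $Q_x$ is $P$ rooted at $x$ in colour $c$, with the label $f_y^c$ on each variable $y$, and also $\beta_y$ on each leaf $y$.
- $C_x$ is defined in the same way with $\bar c$ in place of $c$, keeping the same $\beta_y$.

Root $P$ at a leaf $x$. If another variable $y$ is entered by $e$, then the part of $Q_x$ from $y$ downwards is $e$-straight. For a leaf this holds by the choice of $\beta_y$. For an inner variable it follows by induction, because the joins at $y$ are hidden. Working upwards with Definition 5.2, we find that $h(y)$ entails this part, and finally that $h(x)\models Q_x$. Scenarios satisfy (R3), so $h(x)\models C_x$ for every leaf $x$.

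For each edge $e(y,z)$ of $P$ in colour $\bar c$, we have $C_y\models\langle e\rangle C_z$. So all $C_y$ are necessary. For inner $y$ they are straight, and hence types. Put $h'(y)=C_y$ on inner variables and $h'=h$ on leaves. Then, for each such edge,

$$h'(y)\models C_y\models\langle e\rangle C_z\models\langle e\rangle\big(h'(z)|e\big).$$

The last step holds because $h'(z)=C_z$ if $z$ is inner, and $h'(z)|e=\beta_z$ if $z$ is a leaf. This applies in both directions, so $h'$ is a match in colour $\bar c$. It has the required labels because $h'(y)\models C_y$. ∎

### A.2 A finite base with few short cycles

Let $T$ be the chase of $D$ by $\Sigma$. It satisfies $\Sigma$, and every homomorphism from $D$ to a model of $\Sigma$ extends to $T$.

Let $B_0$ be the quotient of $T$ that identifies values satisfying the same concepts of size at most $n$. Such a concept holds at a class if and only if it holds at its members. Indeed, if $\langle r\rangle C$ holds at a class, then by induction it holds at one member, and hence at all of them. In particular, $B_0$ satisfies $\Sigma$. We turn $B_0$ into a model of $\Gamma$ by taking each fact in both colours and putting $\mathit{Acc}$ and all markers everywhere.

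Choose a finite group with a generator $g_\varepsilon$ for each uncoloured fact $\varepsilon$ of $B_0$, in which no nonempty reduced word of length at most $n$ is trivial. To obtain one, let the generators act by multiplication on the reduced words of length at most $n$, and complete these partial maps to permutations. The facts $r((u,\gamma),(u',\gamma g_\varepsilon))$, for $\varepsilon=r(u,u')$, form a cover of $B_0$ without cycles of length at most $n$.

Let $B$ consist of $D$ and, for each value $v$ of $D$, a separate copy of this cover, in which one element above the class of $v$ is identified with $v$. Call the facts of $D$ *solid* and the others *loose*. Let $\mu:B\to B_0$ be the projection. Then:

- **(B1)** Every edge leaving $\mu(b)$ lifts to a loose edge leaving $b$.
- **(B2)** Every cycle of length at most $n$ is solid.
- **(B3)** Every set of at most $n$ facts of $B$ has a homomorphism to $T$ that fixes the values of $D$.

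For (B3), the loose facts of the set form a forest, and each of its trees contains at most one value of $D$. Root the tree at that value, if there is one, and read it as a concept. This concept holds at the corresponding class of $B_0$, and therefore at every member of the class in $T$.

### A.3 The model $M$

A set $S$ of solid edges leaving $b\in B$ is *compatible* if $(r^-,s)$ is a hidden join whenever $r$ and $s$ are the letters of two distinct edges in $S$. The elements of $M$ are:

- the *original* elements $\hat v=(v,t_v,S_v)$, where $v$ is a value of $D$ and $S_v$ contains all solid edges leaving $v$;
- all triples $(b,t,S)$ where $b\in B$, $t$ is a type, and $S$ is compatible.

An element $(b,t,S)$ has the labels common to $\mu(b)$ and $t$. There is an $r$-edge of colour $c$ from $(b,t,S)$ to $(b',t',S')$ if:

1. $\varepsilon=r(b,b')$ is an edge of $B$;
2. $M_0$ has an $r$-edge of colour $c$ from $t$ to $t'$;
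3. either $\varepsilon$ is loose, or $\varepsilon$ is in $S$ and its reverse is in $S'$.

**Lemma A.3.** *$M$, with the map $v\mapsto\hat v$, is a scenario.*

*Proof.* The conditions on $\hat v$ follow from Lemma A.2. The first two forms of (1) hold componentwise. For the third, take a witness $t'$ in $M_0$ and a witness in $B_0$. Lift the latter to $b'$ by (B1), and use $(b',t',\emptyset)$.

For (R3), keep the leaves and the projection of the match to $B$. Give the inner variables the types provided by (R3) in $M_0$. Give an inner variable $y$ the set of solid edges to which the atoms at $y$ project. This set is compatible, because distinct edges come from distinct atoms at the hidden variable $y$. The labels are as required, since $f_y^c$ and $f_y^{\bar c}$ coincide in $B_0$. ∎

We identify $\hat v$ with $v$. Let $\bar x$ be the tuple of output variables of $q$.

**Lemma A.4.** *If $\bar x$ is an answer to $q$ in the red part of $M$, then $q$ is answerable on all instances.*

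*Proof.* Choose a red match $h$ with answer $\bar x$ whose image $K$ has as few elements as possible. Let $\pi:M\to B$ be the projection. By (B3), there is a homomorphism $g:\pi(K)\to T$ fixing the values of $D$. The match $h$ extends to a homomorphism $\bar h$ from $T$ to the red part of $M$. Then $\bar h g\pi h$ is another red match with answer $\bar x$. By minimality, $\pi$ is injective on $K$.

Every cycle of $K$ contains an original element. Indeed, it projects to a cycle of $B$ of length at most $n$, which is solid by (B2). If none of its elements were original, their edge sets would all be compatible. Going around the cycle would then spell arbitrarily long straight words in $D$, contradicting the bound on the depth.

Cut $K$ at the original elements, giving each incident edge its own copy of that element. The result is a forest. Root each tree at a copy of an original element, if it has one. Describe the tree by a red concept $C$, with the marker $N_v$ on each copy of $v$. This concept has a defined label, which the root carries in $M$. So the type of the root entails $C$. Hence, in every scenario, $C$ holds at $\iota(v)$ if the root is a copy of $v$, and holds somewhere otherwise.

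Now let $I,J$ be indistinguishable models of $\Sigma$, and let $\iota$ match $q$ in $I$. By Lemma A.1, they form a scenario in which $N_v$ holds only at $\iota(v)$. The matches of our trees therefore glue to a homomorphism $K\to J$ that sends each original $v$ to $\iota(v)$. Composing it with $h$ gives $\iota(\bar x)\in q(J)$. ∎

### A.4 End of the proof

If $\bar x$ is not a red answer in $M$, then Lemmas A.1 and A.3 show that the two colours of $M$ form a finite counterexample. Otherwise, by Lemma A.4, there is no counterexample of any cardinality.

It remains to bound $M$. There are $2^{\mathrm{poly}(n)}$ labels. The number $c_j$ of inequivalent concepts of height at most $j$ therefore satisfies $c_0\le\exp_2(\mathrm{poly}(n))$ and $c_{j+1}\le c_0\,2^{4nc_j}$. We also have $|B_0|\le\exp_2(\mathrm{poly}(n))$ and $|B|\le\exp_3(\mathrm{poly}(n))$. Hence $|M|\le|B|\,c_d\,2^{2n}\le\exp_{d+O(1)}(n)$. ∎

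## B Proof of the Lower Bound (Theorem 4.4)

Membership in TOWER follows from Theorem 4.3 with $d\le2n$. For hardness, we reduce from the following TOWER-hard problem [17]: given $k$ and a deterministic Turing machine, does it accept the empty word in space $\exp_k(1)$?

We pass through two intermediate models. *Insertion systems* compute on a growing partial order. *Tape programs* simulate them by copying paths from one colour to the other, and they translate directly into path functions.

### B.1 Insertion systems

An *insertion system* has finitely many linearly ordered *levels* and finitely many labels. Each label $P$ has a level $\mathrm{lev}(P)$, which is not the lowest one. The system builds a partial order of labelled nodes. It starts from nodes $\bot<\top$ on the lowest and highest levels. The node $\top$ has one initial label, and $\mathrm{left}(\top)=\bot$. There are four kinds of rules.

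- *Insertion rules* $\rho=(\ell,Q,P)$, with $\ell<\mathrm{lev}(Q)<\mathrm{lev}(P)$, are given in a list. A pair $(x,z)$ is *open for $\rho$* if $x\le\mathrm{left}(z)$, or if $x\le y'$ for some $y'$ with $\mathrm{right}(y')=z$ that was inserted by $\rho$ or by an earlier rule of the list. For each open pair where $x$ has level $\ell$ and $z$ has label $P$, the rule inserts one node $y$ on level $\mathrm{lev}(Q)$, with label $Q$. We set $\mathrm{left}(y)=x$ and $\mathrm{right}(y)=z$, add $x<y<z$, and close transitively.
- *Conjunction rules* $P\wedge P'\to Q$ act within one node.
- *Message rules* $(P,Q)$ have $\mathrm{lev}(P)\ne\mathrm{lev}(Q)$. If $x$ has $P$, then every node of level $\mathrm{lev}(Q)$ comparable with $x$ gets $Q$.
- *Inheritance rules* $(P,Q)$ have $\mathrm{lev}(P)<\mathrm{lev}(Q)$. If $x$ has $P$, then every $y$ of level $\mathrm{lev}(Q)$ with $x\le\mathrm{left}(y)$ gets $Q$.

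The system *accepts* if some node gets the label $\mathit{Accept}$. The rules are monotone, so the order of their application does not matter. Since open pairs are comparable, we have:

> (∗) Inserting $y$ does not change the order on the existing nodes. An existing node is below $y$ exactly if it is $\le\mathrm{left}(y)$, and above $y$ exactly if it is $\ge\mathrm{right}(y)$.

**Lemma B.1.** *Acceptance of insertion systems is TOWER-hard.*

*Proof.* Put $K=k+2$. We introduce levels in stages and generate their nodes in the same order. Insertion rules are listed by increasing level of the inserted node. Every node other than $\bot$ gets a label naming its level.

*Counters.* Given levels $\ell<\ell'$, we add levels $\ell<\ell_L<\ell_R<\ell'$. For each pair $x<z$ on the levels $\ell,\ell'$, we build a *counter* $L_0,R_0,L_1,R_1,\dots$, with the $L_i$ on level $\ell_L$ and the $R_i$ on level $\ell_R$:

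- $L_0$ is inserted between $x$ and $z$, and gets parity 0.
- $R_i$ is inserted between $L_i$ and $z$, and inherits the parity of $L_i$.
- $L_{i+1}$ is inserted between $x$ and $R_i$, with the opposite parity. This takes one rule per parity.

We build one counter of *rank* 1 between $\bot$ and $\top$. For a counter of rank $j<K$ between $x$ and $z$, we build counters of rank $j+1$ between $x$ and each $L_i$, and between each $R_i$ and $z$. The *cells* of $L_i$ are the $L$-nodes of the former. The cells of $R_i$ are the $R$-nodes of the latter.

All pairs used are open. The pairs $(\bot,\top)$, $(x,L_i)$ and $(x,R_i)$ satisfy the first condition. The pairs $(L_0,z)$, $(L_{i+1},z)$ and $(R_i,z)$ satisfy the second, with $y'=L_0$, $R_i$ and $R_i$ respectively.

By (∗), a node of an earlier stage is below a node of the counter exactly if it is $\le x$, and above it exactly if it is $\ge z$. Between the levels $\ell_L$ and $\ell_R$, the only comparable pairs are $L_i<R_i$ and $L_{i+1}<R_i$ within one counter. So the rules insert nothing else. Moreover:

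- Messages tagged with a parity pass labels between consecutive nodes of a counter, in either direction.
- Messages pass labels between a node and its own cells.
- For $v$ on level $\ell_L$ and $w$ on level $\ell_R$, a cell of $v$ is below a cell of $w$ exactly if $v<w$.

*Tests.* Let $v$ be an $L$-node and $w$ an $R$-node of the same rank. A *test for $(v,w)$* is a node $t$ such that the counter nodes below $t$ are those $\le v$, and the counter nodes above $t$ are those $\ge w$.

For every pair $v<w$ within a counter of rank less than $K$, we insert a *transfer test* between each cell of $v$ and each cell of $w$. Then, recursively, for every test $t$ for a pair $(v,w)$ of rank less than $K$, we insert on three new levels:

- a node $p$ between each cell $c$ of $v$ and $t$;
- a node $p'$ between $t$ and each cell $c'$ of $w$;
- a node $t'$ between each such $p$ and $p'$.

All these pairs are open by the first condition. By (∗), we have $p<p'$ only when both belong to the same $t$, and $t'$ is a test for $(c,c')$. On the levels of $c,p,p',c'$, the node $t'$ is comparable with just these four nodes. So it can read their labels and write to them. Likewise, $p'$ can write to $t$.

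*Arithmetic.* Put $M_K=1$ and $M_j=2^{M_{j+1}}$. The *value* of a node $L_i$ or $R_i$ of rank $j$ is $i\bmod M_j$. For $j=K,\dots,2$, we add rules with two effects:

1. Each node of rank $j$ gets $\mathit{Zero}$ or $\mathit{NonZero}$, according to its value.
2. For $\delta\in\{0,1\}$, a test for $(v,w)$ of rank $j$ gets $\mathit{Eq}_\delta$ exactly if $\mathrm{val}(v)+\delta\equiv\mathrm{val}(w)\pmod{M_j}$.

At rank $K$, the labels $\mathit{Zero}$ and $\mathit{Eq}_\delta$ are unconditional. Let $j<K$. A cell of value $a$ of $L_i$ or $R_i$ will store bit $a$ of $i$ and bit $a$ of $i+1$, with separate labels for 0 and 1.

The nodes $L_0,R_0$ get $\mathit{Zero}$, and the cells of $L_0$ get the bits of 0. We compute the bits of $i+1$ from those of $i$ by passing a carry along the cells, starting with carry 1 at every $\mathit{Zero}$ cell. The carry that arrives at the next $\mathit{Zero}$ cell is the overflow bit. It is passed on to label $L_{i+1}$ and $R_{i+1}$ with $\mathit{Zero}$ or $\mathit{NonZero}$.

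Transfer tests with $\mathit{Eq}_0$ copy the bits of $i$ from the cells of $L_i$ to those of $R_i$. They also copy the bits of $i+1$ from the cells of $R_i$ to those of $L_{i+1}$. To tell these cases apart, each cell stores the parity of its owner. Every rule derives only correct labels, and induction on $i$ shows that all of them are derived.

To compute $\mathit{Eq}_\delta$ at a test $t$, we use the following rules, with separate labels for each $\delta$. Say that $c$ and $c'$ *match* if the bit of $\mathrm{val}(v)+\delta$ in $c$ equals the bit of $\mathrm{val}(w)$ in $c'$.

- If $c$ has $\mathit{Zero}$, then $p$ gets $\mathit{Reached}$.
- If $p$ has $\mathit{Reached}$, $t'$ has $\mathit{Eq}_0$, and $c,c'$ match, then $p$ gets $\mathit{Checked}$.
- If $p$ has $\mathit{Checked}$ and $t'$ has $\mathit{Eq}_1$, then $p'$ gets $\mathit{Next}$.
- If $p'$ has $\mathit{Next}$ and $t'$ has $\mathit{Eq}_0$, then $p$ gets $\mathit{Reached}$.
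- If $p'$ has $\mathit{Next}$ and $c'$ has $\mathit{Zero}$, then $t$ gets $\mathit{Eq}_\delta$.

By induction, $p$ gets $\mathit{Checked}$ exactly if the two numbers agree on the bits $0,\dots,\mathrm{val}(c)$. So the last rule fires exactly if they agree on all bits.

*The machine.* At rank 1, the cells have $M_2=\exp_k(1)$ possible values. We proceed as for the bits, but the cells of $L_i$ and $R_i$ store configurations $i$ and $i+1$ of the machine. A cell computes its next symbol from its own symbol and those of its neighbours. The labels $\mathit{Zero}$ and $\mathit{NonZero}$ identify the tape borders and the initial head position. An accepting state produces $\mathit{Accept}$. The size of the system is $2^{O(k)}$ times a polynomial in the size of the machine. ∎

### B.2 Tape programs

A *tape program* has positions $1,\dots,m$ and finitely many *tokens*. Each token $A$ has a position $|A|<m$, and the tokens $\mathit{Init}$ and $\mathit{Goal}$ have position 1. An *instruction* is a *flow* $A\to_cB$ or a *link* $A\Rightarrow_cB$, where $|A|\ne|B|$ and $c$ is green ($\mathsf g$) or red ($\mathsf r$).

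A *tape* is a graph whose nodes have positions and may carry tokens of their position. Its green and red edges lead from one position to the next. It has a single node $\alpha$ at position 1, a single node $\omega$ at position $m$, and a path of each colour from $\alpha$ to $\omega$.

Two nodes are *$c$-joined* if a directed path of colour $c$ leads from one to the other. A node is *green-anchored* if it has a green path to $\omega$, and *red-anchored* if it has a red path from $\alpha$.

A tape is *closed* if $\alpha$ carries $\mathit{Init}$ and the following holds for every instruction of colour $c$ from $A$ to $B$. Suppose that $x$ carries $A$, and that $z$ has position $|B|$, is $c$-joined to $x$, and is $c$-anchored. Then $z$ carries $B$. If the instruction is a link, $x$ and $z$ are moreover joined in both colours.

A closed tape is *tight* if, for every link from $A$ to $B$, any two nodes that carry $A$ and $B$ and are joined in one colour are joined in both.

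**Lemma B.2.** *From an insertion system we can compute in polynomial time a tape program with the following properties. If the system accepts, then $\alpha$ carries $\mathit{Goal}$ in every closed tape. Otherwise, there is a tight tape in which it does not.*

*Proof.* Regard $\top$ as inserted by an extra rule $\rho_0$ between $\bot$ and a dummy node $\infty$. Position 1 is the *exit* of the lowest level. Each further level then gets, in order, a group of consecutive positions:

- an *entry*;
- one *gate* for each conjunction rule;
- one *port* for each insertion rule, in the order of the list;
- an *exit*.

Position $m-1$ is the only port of $\infty$.

Each label is a token at the entry of its level. There is a token $\mathit{Exit}_\ell$ at the exit of each level $\ell$, which is $\mathit{Init}$ for the lowest level. Below, each occurrence of a position stands for a fresh token at that position.

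For an insertion rule $\rho=(\ell,Q,P)$, we use a token $\mathit{New}_\rho$ at the entry of $k=\mathrm{lev}(Q)$, and the instructions

$$\begin{array}{ll}
\text{(a)}\ \ \mathit{Exit}_\ell\Rightarrow_{\mathsf g}\mathrm{port}_\rho(\mathrm{lev}\,P)&\qquad
\text{(b)}\ \ P\to_{\mathsf g}\mathrm{port}_\rho(\mathrm{lev}\,P)\Rightarrow_{\mathsf r}\mathit{New}_\rho\\
\text{(c)}\ \ \mathit{New}_\rho\Rightarrow_{\mathsf r}\mathrm{exit}(\ell)&\qquad
\text{(d)}\ \ \mathit{New}_\rho\Rightarrow_{\mathsf g}\mathit{Exit}_k\\
\text{(e)}\ \ \mathit{New}_\rho\to_{\mathsf g}\mathrm{exit}(k)\to_{\mathsf r}Q.
\end{array}$$

For $\rho_0$ we use the port of $\infty$, start (b) from $\mathit{Init}$, and regard $\infty$ as having the label $P$. The other rules become:

- **(f)** for a conjunction $\gamma:P\wedge P'\to Q$, the instructions $P\Rightarrow_{\mathsf g}\mathrm{gate}_\gamma$ and $P'\to_{\mathsf g}\mathrm{gate}_\gamma\to_{\mathsf r}Q$, within its level;
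- **(g)** for a message, $P\to_{\mathsf g}\mathrm{exit}(\mathrm{lev}\,P)\to_{\mathsf g}\mathrm{exit}(\mathrm{lev}\,Q)\to_{\mathsf r}Q$;
- **(h)** for an inheritance, $P\to_{\mathsf g}\mathrm{entry}(\mathrm{lev}\,Q)\to_{\mathsf r}\mathrm{exit}(\mathrm{lev}\,Q)\to_{\mathsf r}Q$.

Finally, we add $\mathit{Accept}\to_{\mathsf g}\mathit{Goal}$.

*If the system accepts.* Take a closed tape. Put $\mathrm{exit}(\bot)=\alpha$, and choose the port of $\infty$ on a green path from $\alpha$ to $\omega$. By induction on the derivation, we assign to each node $y$, inserted by a rule $\rho$, tape nodes at the positions of its group, such that:

- a green path leads from $\mathrm{exit}(\mathrm{left}\,y)$ through these nodes to $\mathrm{port}_\rho(\mathrm{right}\,y)$, so they are green-anchored;
- $\mathrm{entry}(y)$ and $\mathrm{exit}(y)$ are red-joined and red-anchored;
- $\mathrm{exit}(y)$ carries its $\mathit{Exit}$ token, and $\mathrm{entry}(y)$ carries the labels of $y$.

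Suppose that $\rho$ inserts $y$ between $x$ and $z$. As the pair is open, a green path leads from $\mathrm{exit}(x)$ to $\mathrm{port}_\rho(z)$. By (a), so does a red path, on which we choose $\mathrm{entry}(y)$. By (b), this node carries $\mathit{New}_\rho$ and has a green path to $\mathrm{port}_\rho(z)$. We choose the other nodes of $y$ on that path. Instructions (c), (d) and (e) give the remaining properties.

Instructions (f), (g) and (h) simulate their rules along the chosen paths. In (f), the link provides the red path on which the second token returns. Hence some entry carries $\mathit{Accept}$, and $\alpha$ carries $\mathit{Goal}$.

*If the system does not accept.* Start with internally disjoint green and red paths from $\alpha=\mathrm{exit}(\bot)$ to $\omega$. The port of $\infty$ lies on the green one. For every node $y$, inserted by a rule $\rho$, add a green path with new inner nodes from $\mathrm{exit}(\mathrm{left}\,y)$ to $\mathrm{port}_\rho(\mathrm{right}\,y)$. Its nodes in the group of the level of $y$ are the entry, gates, ports and exit of $y$.

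By construction, $\mathrm{exit}(x)$ has a green path

- to $\mathrm{exit}(y)$ exactly if $x\le y$;
- to $\mathrm{entry}(y)$ exactly if $x\le\mathrm{left}(y)$;
- to $\mathrm{port}_\rho(y)$ exactly if $(x,y)$ is open for $\rho$.

Also, green paths from $\mathrm{entry}(y)$ do not branch before $\mathrm{exit}(y)$.

Next we add red paths with new inner nodes, called *shortcuts*. We add one for each of the following pairs that is green-joined, where $\rho=(\ell,Q,P)$:

1. $\mathrm{exit}(x)$, for $x$ of level $\ell$, and any node at position $\mathrm{port}_\rho(\mathrm{lev}\,P)$ other than the ports of nodes with label $P$;
2. $\mathrm{entry}(y)$, for $y$ inserted by $\rho$, and $\mathrm{port}_\rho(z)$, for $z$ with label $P$;
3. $\mathrm{exit}(\mathrm{left}\,y)$ and $\mathrm{entry}(y)$;
4. $\mathrm{entry}(y)$ and $\mathrm{exit}(y)$;
5. $\mathrm{entry}(y)$ and $\mathrm{gate}_\gamma(y)$, if $y$ has the first premise of $\gamma$.

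Put the labels of $y$ and its $\mathit{New}$ token on $\mathrm{entry}(y)$, and its $\mathit{Exit}$ token on $\mathrm{exit}(y)$. Put the fresh tokens wherever the instructions send them.

We check that no further token is required. The first step of (b) reaches only the ports of nodes with label $P$. Red paths enter these ports only by shortcuts of kind 2, which start at nodes carrying $\mathit{New}_\rho$. Instructions (c), (d) and (e) reach only $\mathrm{exit}(\mathrm{left}\,y)$, $\mathrm{exit}(y)$ and $\mathrm{entry}(y)$. In (f), the second token returns only along a shortcut of kind 5.

The green steps of (g) and (h) may reach nodes that lie at an exit or entry position without being the exit or entry of any $y$. Such nodes have no red edges, so the token stops there. From $\mathrm{exit}(y)$ in (g), and from $\mathrm{entry}(y)$ in (h), the red steps end only at $\mathrm{entry}(y)$. By the description of the green paths, $y$ then has the label $Q$. No node carries $\mathit{Accept}$, so $\mathit{Goal}$ is not required.

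It remains to check the links. The carriers of their tokens lie on green paths and differ from $\omega$. A red path between two such nodes consists of shortcuts, so they are also green-joined.

Conversely, green-joined carriers of the two tokens of a link have a shortcut, with one exception. This is the pair $\mathrm{exit}(x),\mathrm{port}_\rho(z)$ in (a), when $z$ has label $P$. But then $(x,z)$ is open, so $\rho$ inserted a node $y$ between them. Shortcuts of kinds 3 and 2 give a red path through $\mathrm{entry}(y)$. Hence the tape is closed and tight. ∎

### B.3 From tape programs to path functions

We use relations $e_1,\dots,e_{m+1}$, and a relation $o_A$ for each token $A$. For $i<j$, let $[i,j]$ be the word $e_{i+1}\cdots e_j$, and let $[j,i]$ be its inverse. The query $q(x)$ asks for a path $[0,m+1]$ from a constant $a$ to $x$. The UIDs are $e_{|A|}^-\leadsto o_A$ and $e_{|A|+1}\leadsto o_A$, for all tokens $A$.

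We write a path function as a word read from its input, with $\bullet$ marking the output variables.

| Function | Body |
|---|---|
| start | $[0,m]\bullet[m,1]\bullet o_{\mathit{Init}}\,\bullet$ |
| expose $A$ | $o_A^-\,\bullet$ |
| flow $A\to_cB$ | $o_A^-\,[\lvert A\rvert,\lvert B\rvert]\,o_B\bullet\tau$ |
| link $A\Rightarrow_cB$ | $o_A^-\bullet[\lvert A\rvert,\lvert B\rvert]\bullet o_B\bullet\tau$ |
| finish | $o_{\mathit{Goal}}^-\bullet[1,m+1]\,\bullet$ |

The tail $\tau$ is $o_B^-[|B|,m+1]$ if $c$ is green, and $o_B^-[|B|,0]$ if $c$ is red. A straight word moves along the $e_i$ in one direction, possibly after one letter $o_A^-$ and before one letter $o_B$. So these functions are acyclic.

**Lemma B.3.** *If $\alpha$ carries $\mathit{Goal}$ in every closed tape, then $q$ is answerable on all instances. If some tight tape has no $\mathit{Goal}$, then it is not.*

*Proof.* Let the green instance $I$ and the red instance $J$ be indistinguishable and satisfy the UIDs. Let $b\in q(I)$, and let $\omega$ precede $b$ on a matching path. In $I$, *start* returns a tuple beginning with $\omega$. So $J$ has a path $[0,m]$ from $a$ to $\omega$. Let $\alpha$ follow $a$ on this path. In $J$, and hence in $I$, *start* returns a tuple $(\omega,\alpha,p)$. Thus $\alpha$ and $\omega$ are joined in both colours.

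Form a tape with $\alpha$, $\omega$, and a copy of every value at every position in between. Its edges into position $i$ are the $e_i$-facts. A node $x$ of position $|A|$ carries $A$ if $o_A(x,p)$ holds for an accessible $p$. By *expose*, this does not depend on the colour.

This tape is closed. Given $x$ and $z$ as in the definition, a UID provides a fact $o_B(z,p')$ in colour $c$. Since $z$ is anchored, the tail matches. It ends with $e_{m+1}(\omega,b)$ in green, or with $e_1(a,\alpha)$ in red. So $p'$ is returned and $z$ carries $B$. For a link, both instances return $(x,z,p')$, so $x$ and $z$ are joined in both colours.

Therefore $\alpha$ carries $\mathit{Goal}$, and *finish* returns $(\alpha,b)$ in $I$, and so in $J$. Together with $e_1(a,\alpha)$, this gives $b\in q(J)$.

For the second claim, read the edges of the tight tape as $e_i$-facts. Add, in both colours, a path of new values $w_1,\dots,w_{m-1}$ followed by $\omega$, with the letters $e_2,\dots,e_m$. We call the $w_i$ the *lane*. With new values $a',\omega',b$, add

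- in green: $e_1(a,w_1)$ and $e_{m+1}(\omega,b)$;
- in red: $e_1(a,\alpha)$, $e_1(a',w_1)$, $e_m(w_{m-1},\omega')$ and $e_{m+1}(\omega',b)$.

For every node $z$ of the tape or the lane, and every token $A$ of its position, add a new value $p_{A,z}$ and the fact $o_A(z,p_{A,z})$ in both colours. Call $p_{A,z}$ *live* if $z$ is on the lane or carries $A$. For live values, also add $o_A(w_{|A|},p_{A,z})$ in both colours. The UIDs hold, and $b$ is an answer in green only.

We show that calls agree in both colours on all values except $a'$ and the non-live ones, and that they never return these exceptions. For *start*, the input is $a$, and both colours reach $\omega$, then $\alpha$ and $w_1$, and then the same live values. For *finish*, the only relevant input is $p_{\mathit{Goal},w_1}$, and both colours return $(w_1,b)$. The case of *expose* is clear.

Now call an instruction of colour $c$ on a live value $p_{A,x}$. Before reaching $o_B$, a match stays within the lane or within the tape. At a live value, the tail matches in both colours through the lane. So the matches through the lane return all live values $p_{B,z}$, in both colours.

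A match of colour $c'$ through the tape reaches a value $p_{B,z}$ such that $z$ is $c'$-joined to $x$. If this value were not live, the tail would pass through $z$. From the tape, position $m+1$ can be reached only in green, and position 0 only in red. So we would have $c'=c$ with $z$ being $c$-anchored, and closure would make $p_{B,z}$ live.

Hence only live values $p_{B,z}$ are returned. For a flow, the tape adds nothing to what the lane returns. For a link, it adds the tuples $(x,z,p_{B,z})$ where $z$ carries $B$ and is $c'$-joined to $x$. By tightness, these do not depend on $c'$. ∎

Lemmas B.1 to B.3 give TOWER-hardness on all instances. As the functions are acyclic, Theorem 4.3 transfers it to finite instances. This proves Theorem 4.4.

## C Proof that No Cycle Can Be Allowed (Theorem 4.5)

If $Z$ has no cycle, then $\mathcal F$ is acyclic and Theorem 4.3 applies. Otherwise, let $r_1\cdots r_n$ be a cycle of $Z$, repeated so that $n\ge3$. From a deterministic Turing machine we construct a triple that is answerable on all instances if the machine accepts the empty word, and has a finite counterexample if it rejects. Accepting and rejecting machines are recursively inseparable, so both problems are undecidable.

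### C.1 The construction

We arrange the computation in rows, where each cell lies between two cells of the previous row. Row 0 has a symbol $S$ in one cell and is otherwise empty. A rule $AB\to C$ puts $C$ between cells holding $A$ and $B$. One of $A,B$ may be a wildcard, which imposes no condition.

We use the usual simulation. The symbol $S$ unfolds into the initial configuration between two end markers. After that, even rows hold configurations and odd rows hold pairs of adjacent symbols. Wildcards occur only in the unfolding and beyond the markers, and a marker moves only when the head reaches it. An accepting state produces a symbol $Y$. No rule applies to a rejecting state, and the resulting gap spreads until the rows are empty. So the run contains $Y$ if the machine accepts. If it rejects, the run is finite and contains no $Y$.

In this appendix, a label $A$ abbreviates the concept $\langle A\rangle\top$ for a new relation $A$. Positions are taken modulo $n$. A *stretch* is a path through consecutive positions, where a node of position $i$ has the label $X_i$ and is entered by the letter $r_i$. Its nodes of positions 1 and 2 are *cells*. We use two new relations $s_1,s_2$, and labels $A_1,A_2$ for each symbol $A$. We say that $A_j$ is on *track* $j$.

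The query is $\exists z\,\mathit{Gen}(z)$. The dependencies are:

- **(D1)** $\mathit{Gen}\sqsubseteq\mathit{Start}\wedge T_2$ and $T_2\sqsubseteq\mathit{Plain}$. For all $i$, $T_i\sqsubseteq X_i\wedge\langle r_{i+1}\rangle T_{i+1}\wedge\langle r_i^-\rangle T_{i-1}$. For $j=1,2$, $T_j\sqsubseteq\langle s_1\rangle U\wedge\langle s_2\rangle U$.
- **(D2)** $\langle s_j\rangle U\sqsubseteq A_j$, for all symbols $A$ and $j=1,2$.
- **(D3)** For each rule $AB\to C$ and $j=1,2$: a cell of position $j$ has $C_j$ if the previous cell along a stretch has $A_j$ and the next cell has $B_j$. Wildcard conditions are omitted.
- **(D4)** $\mathit{Start}\sqsubseteq S_1$, and $Y_1\wedge\langle s_2\rangle U\sqsubseteq\langle u\rangle\mathit{Gen}$ for a new relation $u$.

The functions have no inputs:

- **(F1)** A stretch of length $n$ from position 0, with visible ends. Each of its two cells satisfies $\langle s_2\rangle U$ and has an $s_1$-edge to its own visible variable. The cell of position 2 has the label $\mathit{Plain}$. A second such function has $\mathit{Start}$ instead.
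- **(F2)** For $j=1,2$, a stretch of length $n$ from position $j$, with visible ends. Each of its three cells has an $s_1$-edge and an $s_2$-edge to its own visible variables.
- **(F3)** For each symbol $A$, one visible variable with the labels $A_1$ and $A_2$.

Every hidden join belongs to $Z$, ends with some $s_j$, or begins with some $s_j^-$. No hidden join begins with $s_j$ or ends with $s_j^-$. So only joins of $Z$ lie on cycles.

### C.2 If the machine accepts

Let $I$ (green) and $J$ (red) be indistinguishable models of the dependencies, with $q$ true in $I$. Call a two-way infinite stretch of one colour *good* if each cell has, in that colour, an $s_1$-edge to a value with $U$ in $I$ and an $s_2$-edge to a value with $U$ in $J$.

By (D2), the cells of a good green stretch have all labels of track 1. Those of a good red stretch have all labels of track 2. By (F2), for either $j$, a good stretch has a good copy in the other colour with the same cells of position $j$.

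Dependency (D1) creates an infinite green stretch. The functions (F1) turn it into a good red stretch, whose cells of position 2 hold row 0 on track 1. We now repeat two steps.

1. In red, (D3) writes the next row on track 1 at position 1. By (F3), it also appears on track 2 in green. We pass to a good green copy that keeps these cells.
2. In green, (D3) writes the next row on track 2 at position 2. By (F3), it also appears on track 1 in red. We pass to a good red copy that keeps these cells.

Thus every row appears on track 1 of a good red stretch. Some row contains $Y$, so (D4) makes $q$ true in $J$.

### C.3 If the machine rejects

Choose $h$ so that row $2h-1$ is empty. Let $\Lambda$ be a stretch closed into a ring, long enough for the run not to wrap around. Take copies $\Lambda_0,\dots,\Lambda_{2h-1}$, red for even indices and green for odd ones. With indices modulo $2h$, let $\Lambda_k$ and $\Lambda_{k+1}$ share their cells of position 1 if $k$ is even, and their cells of position 2 if $k$ is odd. These shared cells hold row $k+1 \bmod 2h$.

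Take a value $\sigma_1$ with $U$ in green only, and a value $\sigma_2$ with $U$ in red only. Every cell gets, in both colours, an $s_1$-edge to $\sigma_1$ and an $s_2$-edge to $\sigma_2$. It gets all labels of track 1 in green and all labels of track 2 in red. If it holds $A$, it gets $A_1$ and $A_2$ in both colours.

Add a green copy $\Lambda^{\mathsf g}$ that shares its nodes of position 0 with $\Lambda_0$, and a red copy $\Lambda^{\mathsf r}$ that shares all its cells with $\Lambda^{\mathsf g}$. In both colours, these cells get all labels of both tracks, and both an $s_1$-edge and an $s_2$-edge to $\sigma_1$.

Put $\mathit{Plain}$ on the cells of position 2 of $\Lambda^{\mathsf g}$ in green, and on those of $\Lambda_0$ in red. In the same way, put $\mathit{Start}$ on the two cells at the place of $S$. In green, put the labels $T_i$ on $\Lambda^{\mathsf g}$, put $\mathit{Gen}$ on its $\mathit{Start}$ cell, and give all its cells a $u$-edge to that cell.

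Copies of the same colour are disjoint. As $n\ge3$, the position labels force every match of a stretch to run forwards within one copy.

Dependencies (D1) and (D2) hold by construction. Dependency (D3) holds trivially on a track where all labels are present. On the other tracks it holds because consecutive rows follow the rules and the last row is empty. For (D4), the only cells with $Y_1$ in red are those of $\Lambda^{\mathsf r}$, and they do not satisfy $\langle s_2\rangle U$ in red.

The functions (F1) match only on $\Lambda^{\mathsf g}$ in green and only on $\Lambda_0$ in red, with the same results. For (F2), each copy shares its cells of position $j$ with exactly one copy of the other colour, and the two have the same targets for $s_1$ and $s_2$. In both colours, (F3) returns the cells of $\Lambda^{\mathsf g}$ and the cells holding $A$.

So the two colours are finite indistinguishable models of the dependencies, and $q$ holds in green only. ∎
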